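\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\dN}{d_{\mathcal N}}
\newcommand{\cT}{\mathcal T}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Central limit theorems for deep networks with time series input and unrestricted receptive field}
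\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In many sequence models every hidden activation depends on the whole input, so limit theorems for weakly dependent sums do not describe the pooled output. We show that Gaussian limits do not require locality. Consider networks of bounded depth with bounded spectral norms, smooth activations and i.i.d.\ inputs having all moments. We prove a Lindeberg-type theorem: for any widths and any fixed weights, the output is nearly Gaussian if the \emph{mean} backpropagated gradient is small at every neuron. We apply it to convolutional networks of this kind with bounded biases and filters of any length, driven by a linear process with bounded spectral density. For a series of length $n$, the Wasserstein error is at most of order $n^{\eps}(n^{-1/2}+\Pen^{1/4})$ divided by the output variance, where $\Pen$ is the first-order difference penalty of the normalized pooling weights. Both exponents are optimal. The bound extends to transformer encoders with layer normalization and bidirectional attention. For ReLU networks we obtain polynomial rates if the innovations satisfy a Poincar\'e inequality and the pre-activations do not concentrate at the kink. With average pooling and boundedly many ReLU channels, the last condition excludes only a set of biases of vanishing measure.
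\end{abstract}

\section{Introduction}

A trained network turns the distribution of its inputs into a distribution of outputs, and the laws that can arise are part of the inductive bias of the architecture. For random weights and a fixed input, Gaussian limits are well understood \cite{Neal,Favaro,Giov}. At test time the roles are reversed. The weights are fixed and possibly highly structured, and only the input is random.

Betken, Micali and Schmidt-Hieber \cite{BMS} study this second situation for fully convolutional networks (FCNs) with global average pooling (GAP). They keep the network fixed and let the length $n$ of the input series grow. Each activation is then a function of a short window, and the output is a weakly dependent sum. They also propose learnable pooling weights with a first-order difference penalty, and name transformers as a direction for further work.

Long convolutions \cite{Li}, state space layers \cite{Gu} and attention have no short window. Their filters need not decay, and the sum of the absolute filter coefficients can be of order $\sqrt n$ while the spectral norm stays bounded. In this paper we prove central limit theorems for such networks. Depth and spectral norms are bounded throughout, and the innovations have all moments.

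We first consider networks of arbitrary architecture. For a sum $\sum_j a_jZ_j$ with $\sum_j a_j^2=1$, Lindeberg's condition asks that every coefficient be small. We show that its counterpart for a deep network with output $F$ is that
\[
\mu=\max_{\text{neurons }i}\Big\|\E\,\frac{\partial F}{\partial x_i}\Big\|
\]
be small, where $x_i$ runs over the inputs and all hidden activations. For smooth activations and nondegenerate output variance, the distance to the Gaussian law is $O(\mu^{1-\eps})$ (Theorem~\ref{thm:main}). For ReLU activations it is $O(\mu^c)$, under a Poincar\'e inequality and an anti-concentration condition (Theorem~\ref{thm:relu}). The expectation in $\mu$ is inside the norm. This suffices because the random part of the gradient in one layer is controlled by the size of the gradients in the layers above it.

We then show that weight sharing and slowly varying pooling weights force $\mu$ to be small, even though zero padding destroys stationarity. This gives a nearly optimal normal approximation for smooth FCNs that is uniform in the filter lengths and the number of channels (Theorem~\ref{thm:fcn}). It has versions for ReLU channels (Theorem~\ref{thm:fcnrelu}) and for normalized bidirectional attention (Corollary~\ref{cor:att}). The error is governed by the difference penalty of \cite{BMS}. For long filters, the weaker conditions on the weights that suffice in \cite{BMS} no longer imply a Gaussian limit (Proposition~\ref{prop:sharp}).

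\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean or $\ell^2$ norm of a vector and for the spectral norm of a matrix, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the supremum norm. For a random vector, $\|Y\|_p=(\E\|Y\|^p)^{1/p}$. The Wasserstein distance of $F$ to the Gaussian law with the same mean and variance is
\[
\dN(F):=\sup_{\mathrm{Lip}(f)\le1}\big|\E f(F)-\E f(G)\big|,\qquad G\sim\mathcal N(\E F,\Var F).
\]
The triangle inequality gives
\begin{equation}\label{eq:dN}
\dN(F)\le2\sqrt{\Var F},\qquad |\dN(F)-\dN(\wt F)|\le2\sqrt{\Var(F-\wt F)}.
\end{equation}
In the main text, $C$ depends only on the law of the innovations and on the parameters $L,m,K,\eps$ introduced below.

\section{Asymptotic normality for deep networks with fixed weights}\label{sec:general}

Fix an integer $m$ and a number $K\ge2$. To cover gates and normalization layers, we let a neuron, or \emph{unit}, receive and return a vector of dimension at most $m$.

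\begin{assumption}\label{as:mom}
The innovations $Z_j$ are i.i.d.\ centered random vectors in $\R^d$, $d\le m$, with finite moments of all orders.
\end{assumption}

\begin{definition}[Network of depth $L$]\label{def:net}
Each layer $\ell=0,\ldots,L$ has finitely many units. The input is $x^0=(Z_j)_j$, and
\[
u^\ell=W^\ell x^{\ell-1}+b^\ell,\qquad x^\ell_i=\sigma^\ell_i(u^\ell_i),\qquad F=\sum_{\ell=0}^L\langle a^\ell,x^\ell\rangle .
\]
The parameters are deterministic and satisfy $\|W^\ell\|\le K$ and $\|a^\ell\|\le K$. A unit is \emph{smooth} if $\sigma_i^\ell$ has continuous derivatives of orders one to four bounded by $K$. It is a \emph{ReLU unit} if it is scalar and $\sigma^\ell_i(u)=\max\{u,0\}$.
\end{definition}

Widths and biases are unrestricted. Let $\Lambda^\ell$ be the block diagonal matrix with blocks $\Lambda^\ell_i=(\sigma^\ell_i)'(u^\ell_i)^\top$, where the derivative of the ReLU at zero is set to zero. Backpropagation computes the gradients $\delta^\ell=\partial F/\partial x^\ell$ by
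\begin{equation}\label{eq:back}
\delta^L=a^L,\qquad \delta^{\ell-1}=a^{\ell-1}+(W^\ell)^\top\Lambda^\ell\delta^\ell .
\end{equation}
We set $\mu:=\max_{0\le\ell\le L}\max_i\|\E\delta^\ell_i\|$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{as:mom} holds and that all units are smooth. Then $\Var F\le C$, and for every $\eps\in(0,1)$,
\[
\Var(F)\,\dN(F)\le C\mu^{1-\eps}.
\]
In particular, $\dN(F)\le C\mu^{1/4}$ regardless of the size of the variance.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. For $L=0$ the output is a weighted sum and $\mu$ is its largest coefficient. For $L\ge1$ the hidden units have to be included in $\mu$, as the example $F=\sigma(n^{-1/2}\sum_{j\le n}Z_j)$ shows. The innovations may be discrete. In that case even the variance bound uses the layer structure, since it fails for general Lipschitz functions.

Symmetry makes $\mu$ small. Suppose that a group permutes the units of every layer, including the inputs, and leaves all parameters and activations unchanged. Then $\E\delta^\ell_i$ is constant on orbits, while $\sum_i\|\E\delta^\ell_i\|^2\le C$. If every orbit has at least $n$ elements, then $\mu\le Cn^{-1/2}$. This applies to circularly padded convolutional networks with GAP on series or images, for filters of any size.

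For ReLU units we need more regular innovations.

\begin{assumption}\label{as:poin}
Assumption~\ref{as:mom} holds, $Z_0$ has a Lebesgue density, and there is a constant $C_P$ such that $\Var f(Z_0)\le C_P\,\E\|\nabla f(Z_0)\|^2$ for all locally Lipschitz $f$ with $\E f(Z_0)^2<\infty$.
\end{assumption}

Every centered log-concave density qualifies \cite{Bobkov}.

\begin{theorem}\label{thm:relu}
Suppose that Assumption~\ref{as:poin} holds and that every unit is smooth or a ReLU unit. Assume that $\P(|u^\ell_i|\le\eta)\le K\eta$ for all ReLU units and all $\eta>0$. Then $\dN(F)\le C\mu^{c}$, where $c>0$ depends only on $L$.
\end{theorem}

The proof is given in Appendix~\ref{app:relu}.

\section{Fully convolutional networks with filters of arbitrary length}\label{sec:fcn}

For a square summable sequence of matrices $W=(W_j)_{j\in\Z}$, let
$\|W\|:=\operatorname{ess\,sup}_\lambda\|\sum_jW_je^{\mathrm ij\lambda}\|$. This is the norm of the associated convolution operator on $\ell^2(\Z)$.

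\begin{assumption}\label{as:lin}
The input is the linear process $X_t=\sum_{j\in\Z}A_jZ_{t-j}$, where the $d\times d$ matrices $A_j$ satisfy $\|A\|\le K$.
\end{assumption}

For nonsingular $\Cov(Z_0)$, finiteness of $\|A\|$ means that the spectral density is bounded. Neither the coefficients nor the autocovariances have to be absolutely summable.

\begin{definition}[FCN with weighted pooling]\label{def:fcn}
Let $\cT_0,\ldots,\cT_L$ be integer intervals with $|\cT_\ell|\le Kn$ and $\cT_0=\cT_L=\{1,\ldots,n\}$. For $t\in\Z$ put $H^0_t=X_t\one(t\in\cT_0)$ and
\[
U^\ell_t=b^\ell+\sum_{j\in\Z}W^\ell_jH^{\ell-1}_{t+j},\qquad H^\ell_t=\sigma^\ell(U^\ell_t)\one(t\in\cT_\ell),\qquad \ell=1,\ldots,L.
\]
Each layer has an arbitrary finite number of channels, and $\sigma^\ell$ acts separately on groups of at most $m$ channels. One group at one time point is a unit. We require $\|W^\ell\|\le K$ and $\|\sigma^\ell(b^\ell)\|\le K$. The output is
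\[
F=\sum_{t=1}^n\langle a_t,H^L_t\rangle,\qquad\text{where}\quad\sum_{t=1}^n\|a_t\|^2=1 .
\]
\end{definition}

Taking all $\cT_\ell$ equal to $\{1,\ldots,n\}$ gives zero padding in every layer. For filters of length at most $n$, longer hidden intervals give the convention of \cite{BMS}, where only the input is padded. A residual connection is a set of extra channels with the identity activation, which the next filter adds to the others. All parameters may depend on $n$ in any way, for instance through training on independent data. Define
\[
\Pen(a):=\sum_{t=1}^{n-1}\|a_{t+1}-a_t\|^2,\qquad \rho:=n^{-1/2}+\Pen(a)^{1/4}.
\]
For constant weights, $\Pen(a)=0$ and $F$ is a projection of $\sqrt n\,\mathrm{GAP}$, where $\mathrm{GAP}=n^{-1}\sum_tH^L_t$.

\begin{theorem}\label{thm:fcn}
Suppose that Assumptions~\ref{as:mom} and~\ref{as:lin} hold and that all units of the FCN are smooth. Then $\Var F\le C$, and for every $\eps\in(0,1)$,
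\[
\Var(F)\,\dN(F)\le Cn^{\eps}\big(n^{-1/2}+\Pen(a)^{1/4}\big).
\]
In particular, $\dN(F)\le C(n^\eps\rho)^{1/3}$ regardless of the size of the variance.
\end{theorem}

Consider any sequence of such networks with fixed $L,m,K$ and a fixed number of output channels. The matrices $n\Cov(\mathrm{GAP})$ are bounded. Along every subsequence on which they converge to some $\Sigma$, the Cram\'er--Wold device gives
\[
\sqrt n\,\big(\mathrm{GAP}-\E[\mathrm{GAP}]\big)\xrightarrow{\ \mathcal D\ }\mathcal N(0,\Sigma).
\]

For ReLU channels, anti-concentration is needed only on average over time, and it holds for most biases.

\begin{theorem}\label{thm:fcnrelu}
Suppose that Assumptions~\ref{as:poin} and~\ref{as:lin} hold. Let each layer have at most $K$ ReLU channels, let all other units be smooth, and let $\Pen(a)\le K/n^2$. There is $c>0$, depending only on $L$, with the following properties.
\begin{itemize}
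\item[(i)] If $M\ge1$ and $n^{-1}\sum_{t\in\cT_\ell}\P(|U^\ell_{t,k}|\le\eta)\le M\eta$ for every ReLU channel $(\ell,k)$ and every $\eta>0$, then $\dN(F)\le C\sqrt M\,n^{-c}$.
\item[(ii)] Let the bias of each ReLU channel range over $[-K,K]$ and fix all other parameters. Then $\dN(F)\le Cn^{-c/2}$ outside a set of bias vectors of Lebesgue measure at most $Cn^{-c}$.
\end{itemize}
\end{theorem}

Since Theorem~\ref{thm:fcn} is uniform in both the filter lengths and the number of channels, it also covers attention. An \emph{attention layer} acts on $H_1,\ldots,H_n\in\R^m$ by adding to $H_t$ at most $K$ heads of the form
\begin{equation}\label{eq:att}
\frac{\sum_{s=1}^n\kappa_{s-t}\exp(y_t^\top M_{s-t}\,y_s)\,Vy_s}{\sum_{s=1}^n\kappa_{s-t}\exp(y_t^\top M_{s-t}\,y_s)},\qquad y_t=N(H_t).
\end{equation}
The map $N:\R^m\to\R^m$ is smooth and, together with its first four derivatives, bounded by $K$. Layer normalization with a positive stabilizing constant is an example. We require $\|V\|\le K$, $\|M_j\|\le K$, $\kappa_j\ge0$, $\sum_j\kappa_j\le K$, and $\sum_{s=1}^n\kappa_{s-t}\ge1/K$ for $1\le t\le n$. Full attention corresponds to $\kappa_j=n^{-1}\one(|j|<n)$. Symmetric windows of any size and rotary position encodings are allowed as well.

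\begin{corollary}\label{cor:att}
Let all $\cT_\ell$ equal $\{1,\ldots,n\}$. Theorem~\ref{thm:fcn} remains true if some of the layers are attention layers. In particular, it applies to pre-normalized transformer encoders with smooth feed-forward activations.
\end{corollary}

The proofs for this section are given in Appendix~\ref{app:fcn}.

\section{The role of the pooling weights and of the other assumptions}\label{sec:sharp}

For fixed filters, Theorem~1 of \cite{BMS} needs only two conditions on scalar pooling weights. In our normalization, $\sum_ta_ta_{t+h}$ must converge for every $h$, and $\max_t|a_t|$ must tend to zero. Slow variation is therefore optional in that setting. A long filter, however, can be matched to oscillating weights so that the output concentrates on a single observation. The next result records this effect and three other limits of the theory.

\begin{proposition}\label{prop:sharp}
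Each of the following occurs for FCNs with $L=1$, $K=2$, one channel and i.i.d.\ input.
\begin{itemize}
\item[(a)] Under the assumptions of Theorem~\ref{thm:fcn}, $\Var F=1$ and $\dN(F)\ge c\rho$ with an absolute constant $c>0$. This happens for GAP and large $n$, and for weights with $\Pen(a)\asymp h^{-2}$ for every sufficiently large $h\le n$.
\item[(b)] Under the assumptions of Theorem~\ref{thm:fcn} and along $n=2^k$, the weights satisfy both conditions of \cite{BMS}, but $\liminf\dN(F)>0$.
\item[(c)] With Gaussian input, a ReLU channel and GAP, the law of $F$ is non-Gaussian and does not depend on $n$.
\item[(d)] With a smooth activation, GAP, and any symmetric input with unit variance and infinite fourth moment, $\Var F\to\infty$ along $n=2^k$.
\end{itemize}
\end{proposition}

By (a), the exponents $1/2$ and $1/4$ in Theorem~\ref{thm:fcn} are optimal. By (c), the exceptional biases in Theorem~\ref{thm:fcnrelu} exist. By (d), two moments, which suffice for short filters, do not suffice for long ones. The proof is in Appendix~\ref{app:fcn}. Unbounded spectral densities are known to produce non-Gaussian limits even for filters of length one \cite{DM}.

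\section{Related literature}

The closest work is \cite{BMS}. It belongs to the limit theory for nonlinear functions of Gaussian and linear processes \cite{BM,HH}, for which rates are available under decay conditions on the dependence \cite{CH,Jirak}. Our assumptions impose no rate of decay. On the other hand, our results do not contain those of \cite{BMS}. For a fixed network, that paper needs only two moments, allows every Lipschitz activation, and gives a series for the limiting covariance.

Gaussianity of projections of network features is also the basis of Gaussian equivalence in learning theory. Goldt et al.\ \cite{Goldt} prove it for one layer with fixed weights and Gaussian input, and give numerical evidence for deep trained generators. Hu and Lu \cite{HuLu} treat one layer with random weights. Theorems~\ref{thm:main} and~\ref{thm:relu} give a criterion at every fixed depth for deterministic weights and non-Gaussian input.

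Srakar \cite{Srakar} proves Gaussian fluctuations for attention dynamics on the sphere with i.i.d.\ tokens. Corollary~\ref{cor:att} allows dependent tokens, relative positions and interleaved convolutions. For unnormalized Gaussian tokens, rates slower than $n^{-1/2}$ occur \cite{Bohbot,Yang}.

The probabilistic part of our proof follows Chatterjee's resampling version of Stein's method \cite{Ch08} and his principle that a small Hessian implies normality \cite{Ch09}. Lemma~\ref{lem:ES} is a variant of known moment versions of the Efron--Stein inequality \cite{BBLM}, and Lemma~\ref{lem:besov} is a standard Besov-type embedding. The new steps are the bounds for discrete derivatives of a network (Lemma~\ref{lem:diff}), the passage from mean gradients to random gradients (Lemma~\ref{lem:deloc}), and the shift argument under zero padding (Lemma~\ref{lem:fcn}).

We do not treat causal attention masks or ReLU units with discrete innovations. Our constants grow quickly with $L$, and the exponents for ReLU networks are not optimized.

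\newpage
\appendix
\begin{center}\Large\textbf{Appendix}\end{center}

\subsection*{Additional notation}
We write $y\lesssim y'$ if $y\le CK^{C_0}y'$, where $C_0$ depends only on $L$, and $C$ depends only on $L$, $m$, the law of $Z_0$ and the exponents $p,\eps$ in use. We prove Theorems~\ref{thm:main} and~\ref{thm:fcn} with constants of this form, because the ReLU proofs use the polynomial dependence on $K$. The symbol $\lesssim_B$ allows a further factor $B^{C_0}$. Put
\[
\tau_\ell:=\max_{r\ge\ell}\max_i\|\delta^r_i\|,\qquad \mu_\ell:=\max_{r\ge\ell}\max_i\|\E\delta^r_i\|,\qquad\tau:=\tau_0,\qquad\tau_{L+1}:=0 .
\]
By \eqref{eq:back}, $\|\delta^\ell\|\lesssim1$ for every input. A network is called \emph{regular above layer $\ell$} in either of two cases:
\begin{itemize}
\item[(S)] Assumption~\ref{as:mom} holds and all units are smooth.
\item[(P)] Assumption~\ref{as:poin} holds, all activations are $C^2$ and $K$-Lipschitz, and those in layers $r>\ell$ have second derivatives bounded by $K$.
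\end{itemize}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We use Lemmas~\ref{lem:diff}--\ref{lem:deloc} from Appendix~\ref{app:lemmas}. Subtracting a constant, we may assume $\E F=0$. Lemma~\ref{lem:ES} and Lemma~\ref{lem:diff}(a) give $v:=\Var F\lesssim1$.

\paragraph{Step 1: a covariance formula.}
Let $Z'$ and $Z''_j$ be copies of $Z_0$ and let $\theta_j$ be Bernoulli$(s)$ variables, all independent of each other and of $Z$. Set $Y_j=Z_j$ if $\theta_j=1$ and $Y_j=Z_j''$ otherwise. Let $\Delta_jf(z)$ be the increment of $f$ when $z_j$ is replaced by $Z'$. The same variable $Z'$ is used for all $j$. Put
\[
w_j=\theta_j\,\chi(Z_j,Z'),\qquad \chi(z,z')=\one(\|z\|<\|z'\|)+\tfrac12\one(\|z\|=\|z'\|).
\]
For Lipschitz $\Psi$, the polynomial $s\mapsto\E[\Psi(Z)F(Y)]$ increases by $\Cov(\Psi,F)$ between $0$ and $1$. Its derivative is the sum over $j$ of the difference between the conditional expectations given $\theta_j=1$ and given $\theta_j=0$. If the other coordinates are fixed, this difference is a covariance of the form
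\[
\Cov\big(\psi(Z_j),f(Z_j)\big)=\E\big[\chi(Z_j,Z')\,(\psi(Z')-\psi(Z_j))\,(f(Z')-f(Z_j))\big].
\]
The equality holds because $\chi(z,z')+\chi(z',z)=1$. Therefore
\begin{equation}\label{eq:cov}
\Cov(\Psi,F)=\int_0^1\E\Big[\sum_jw_j\,\Delta_j\Psi(Z)\,\Delta_jF(Y)\Big]\frac{ds}s .
\end{equation}
Define
\[
g_j=\Delta_jF(Z)\one(\|Z_j\|\le\|Z'\|),\quad \bar g_j=\Delta_jF(Y)\one(\|Y_j\|\le\|Z'\|),\quad \Theta_s=\sum_jw_jg_j\bar g_j .
\]
Given $\theta_j=1$, the pairs $(Y,Z')$ and $(Z,Z')$ have the same law. H\"older's inequality and Lemma~\ref{lem:diff}(a), with $B=1+2\|Z'\|$ independent of $Z$, yield
\begin{equation}\label{eq:small}
\E|\Theta_s|\le s\,\E\|g\|^2\lesssim s,\qquad \sum_j\E[w_jg_j^2|\bar g_j|]\le s\sum_j\E|g_j|^3\lesssim s\,\E\tau .
\end{equation}

\paragraph{Step 2: concentration of $\Theta_s$.}
Given $Z'$, the variable $\Theta_s$ is a function of the i.i.d.\ triples $\xi_k=(Z_k,Z''_k,\theta_k)$. We apply Lemma~\ref{lem:ES} with size $|\xi_k|=\|Z_k\|+\|Z''_k\|$. A superscript $k$ marks a quantity after $\xi_k$ has been replaced by $\xi^*$, where no replacement is made if $|\xi_k|>|\xi^*|$. Let $G_{jk}=g_j^k-g_j$ and $\bar G_{jk}=\bar g^k_j-\bar g_j$.

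In the notation of Lemma~\ref{lem:diff} we have $g_j=D_jF$ and $G_{jk}=D_{jk}F$ at the point $Z$, for
\[
\alpha_j=(Z'-Z_j)\one(\|Z_j\|\le\|Z'\|),\qquad\beta_k=Z_k^k-Z_k,\qquad\zeta_k=\alpha_k^k-\alpha_k .
\]
The same holds for $\bar g$ and $\bar G$ at the point $Y$. All these increments have norm at most $B=1+4\|Z'\|+2|\xi^*|$, which is independent of $(Z,Y)$. Now
\[
\Theta_s^k-\Theta_s=\sum_jw_j\big(G_{jk}\bar g_j+g_j\bar G_{jk}+G_{jk}\bar G_{jk}\big)+(w_k^k-w_k)(g_k+G_{kk})(\bar g_k+\bar G_{kk}).
\]
As a vector indexed by $k$, this has norm at most
\[
\|G\|\|\bar g\|+\|\bar G\|\|g\|+\|G\|\|\bar G\|_F+(\|g\|_\infty+\|G\|)(\|\bar g\|+\|\bar G\|_F)\lesssim_B\tau(Z)+\tau(Y),
\]
by Lemma~\ref{lem:diff}(a) and (c). Lemmas~\ref{lem:ES} and~\ref{lem:deloc} give
\begin{equation}\label{eq:conc}
\big\|\Theta_s-\E[\Theta_s\mid Z']\big\|_2\lesssim\|\tau\|_2\lesssim\mu^{1-\eps}.
\end{equation}

\paragraph{Step 3: Stein's equation.}
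Let $\varphi$ have a bounded Lipschitz derivative. Taking $\Psi=F$ in \eqref{eq:cov} gives $v=\int_0^1\E\Theta_s\,ds/s$. Taking $\Psi=\varphi(F)$ and using Taylor's formula with \eqref{eq:small}, we get
\[
\big|\E[F\varphi(F)]-v\,\E\varphi'(F)\big|\lesssim\int_0^1\big|\E[\varphi'(F)(\Theta_s-\E\Theta_s)]\big|\frac{ds}s+\|\varphi''\|_\infty\E\tau .
\]
Since $F$ is independent of $Z'$, we may replace $\E\Theta_s$ by $\E[\Theta_s\mid Z']$. By \eqref{eq:small} and \eqref{eq:conc}, the expectation under the integral is
\[
\lesssim\|\varphi'\|_\infty\min\{s,\mu^{1-\eps}\}\le\|\varphi'\|_\infty\, s^\eps\mu^{(1-\eps)^2}.
\]
After integrating and renaming $\eps$, the whole right-hand side is $\lesssim(\|\varphi'\|_\infty+\|\varphi''\|_\infty)\mu^{1-\eps}$.

Let $v>0$ and let $f$ be $1$-Lipschitz. The equation $v\varphi'(x)-x\varphi(x)=f(x)-\int f\,d\mathcal N(0,v)$ has a solution with $\|\varphi'\|_\infty\le v^{-1/2}$ and $\|\varphi''\|_\infty\le2/v$; this is \cite[Lemma 2.4]{CGS} after rescaling. As $v\lesssim1$, we obtain $v\,\dN(F)\lesssim\mu^{1-\eps}$. The last claim follows with $\eps=1/4$, because $\dN(F)^3\le4v\,\dN(F)$ by \eqref{eq:dN}.\qed

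\section{Technical lemmas}\label{app:lemmas}

Fix an input $z$, a number $B\ge1$, and vectors $\alpha_j,\beta_j,\zeta_j\in\R^d$ of norm at most $B$. Write $\alpha e_j$ for the input with $\alpha$ in position $j$ and zeros elsewhere. For a function $f$ of the input, put
\begin{gather*}
D_jf=f(z+\alpha_je_j)-f(z),\qquad D'_kf=f(z+\beta_ke_k)-f(z),\\
D_{jk}f=f\big(z+\alpha_je_j+\beta_ke_k+\one(j=k)\zeta_ke_k\big)-f(z)-D_jf-D'_kf .
\end{gather*}
We write $Df$ for the matrix with columns $D_jf$.

\begin{lemma}\label{lem:diff}
Let all units be smooth and let $\tau_\ell$ be evaluated at $z$. Then
\begin{itemize}
\item[(a)] $\|DF\|\lesssim_B1$ and $\|DF\|_\infty\lesssim_B\tau$;
\item[(b)] $\|D\delta^\ell\|_F\lesssim_B1$ and $\|D\delta^\ell\|\lesssim_B\tau_{\ell+1}$;
\item[(c)] the matrix $G=(D_{jk}F)_{j,k}$ satisfies $\|G\|_F\lesssim_B1$ and $\|G\|\lesssim_B\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
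An array whose entries are vectors or matrices attached to a unit splits into at most $m^2$ scalar arrays. We do so without further mention. Schur's test bounds $\|R\|^2$ by the product of the largest absolute row sum and the largest absolute column sum of $R$. With the Cauchy--Schwarz inequality it gives
\begin{equation}\label{eq:schur}
|R_{ij}|\le|M_{ij}||N_{ij}|\ \text{ for all }i,j\quad\Longrightarrow\quad\|R\|\le\|M\|\|N\|.
\end{equation}
By \eqref{eq:back}, arbitrary vectors $y^0,\ldots,y^L$ satisfy
\begin{equation}\label{eq:tele}
\sum_{\ell=0}^L\langle a^\ell,y^\ell\rangle=\langle\delta^0,y^0\rangle+\sum_{\ell=1}^L\big\langle\delta^\ell,\;y^\ell-(\Lambda^\ell)^\top W^\ell y^{\ell-1}\big\rangle .
\end{equation}

\emph{Proof of (a).} We have $\|Dx^0\|\le B$ and $Du^\ell=W^\ell Dx^{\ell-1}$. If $\phi$ is $\sigma^\ell_i$ or its derivative, then
\[
D_j\phi(u^\ell_i)=\phi'(u_i^\ell)D_ju^\ell_i+O\big(K\|D_ju_i^\ell\|^2\big).
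\]
By \eqref{eq:schur} and induction on $\ell$,
\begin{equation}\label{eq:first}
\|Du^\ell\|+\|Dx^\ell\|+\|D\Lambda^\ell\|\lesssim_B1,
\end{equation}
and the same holds for $D'$. This bounds $\|DF\|$. Taking $y^\ell=D_jx^\ell$ in \eqref{eq:tele} gives $|D_jF|\lesssim\tau(B+\sum_\ell\|D_ju^\ell\|^2)\lesssim_B\tau$.

\emph{Proof of (b).} We have $D\delta^L=0$ and
\begin{equation}\label{eq:prod}
D_j(\Lambda^\ell_i\delta^\ell_i)=(D_j\Lambda^\ell_i)\delta^\ell_i+\Lambda^\ell_iD_j\delta^\ell_i+(D_j\Lambda^\ell_i)(D_j\delta^\ell_i).
\end{equation}
By \eqref{eq:back}, \eqref{eq:schur} and \eqref{eq:first},
\[
\|D\delta^{\ell-1}\|\lesssim_B\max_i\|\delta_i^\ell\|+\|D\delta^\ell\|,\qquad\|D\delta^{\ell-1}\|_F\lesssim_B\|\delta^\ell\|+\|D\delta^\ell\|_F .
\]
The claim follows by downward induction.

\emph{Proof of (c).} For an array $T=(T_{ijk})$, let $\tn T$ be the largest Frobenius norm obtained by contracting one of the three indices with a unit vector. Equivalently, it is the largest spectral norm of the three matrices that use one index for the rows and the other two for the columns. A \emph{slice} of $T$ is obtained by fixing one index. Every slice has Frobenius norm at most $\tn T$. Applying a matrix $W$ to the index $i$ multiplies $\tn T$ by at most $\|W\|$.

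Let $Q^0_{ijk}=D_{jk}x^0_i$, and for $\ell\ge1$ let $Q^\ell_{ijk}=D_{jk}x^\ell_i-(\Lambda_i^\ell)^\top D_{jk}u^\ell_i$. We show by induction that $\tn{(D_{jk}x^\ell_i)}\lesssim_B1$ and that $Q=Q^\ell$ satisfies
\begin{equation}\label{eq:Q}
\tn Q\lesssim_B1,\qquad\Big\|\Big(\sum_ic_iQ_{ijk}\Big)_{j,k}\Big\|\lesssim_B\|c\|_\infty\quad\text{for all }c .
\end{equation}
This is clear for $Q^0_{ijk}=\zeta_k\one(i=j=k)$. For $\ell\ge1$, the induction hypothesis gives $\tn{(D_{jk}u^\ell_i)}\lesssim_B1$, so it suffices to prove \eqref{eq:Q}.

Abbreviate $\sigma=\sigma_i^\ell$, $u=u_i^\ell(z)$, $y=D_ju^\ell_i$, $y'=D'_ku^\ell_i$ and $w=D_{jk}u_i^\ell$. Then
\[
D_{jk}x^\ell_i=\int_0^1\!\!\int_0^1\sigma''(u+sy+ty')[y,y']\,ds\,dt+\sigma'(u+y+y')w+O(K\|w\|^2).
\]
For $\phi\in\{\sigma',\sigma''\}$ and $s,t\in[0,1]$,
\[
\phi(u+sy+ty')=\phi(u+sy)+\phi(u+ty')-\phi(u)+O(K\|y\|\|y'\|).
\]
Inserting this and integrating gives
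\begin{align*}
Q^\ell_{ijk}={}&\big(\sigma'(u+y)-\sigma'(u)\big)(y'+w)+\big(\sigma'(u+y')-\sigma'(u)\big)(y+w)-\sigma''(u)[y,y']\\
&+O\big(K\|y\|^2\|y'\|^2+K\|w\|^2\big).
\end{align*}
The two differences of $\sigma'$ are the transposes of $D_j\Lambda_i^\ell$ and $D'_k\Lambda_i^\ell$. By \eqref{eq:first}, each component of $Q^\ell$ is therefore a sum of boundedly many arrays of the following three types, up to exchanging $j$ and $k$. Here $\|M\|,\|N\|,\tn T\lesssim_B1$. We check \eqref{eq:Q} for each type.

\emph{Type 1: $M_{ij}N_{ik}$.} Contracting $i$ with $c$ gives $M^\top\operatorname{diag}(c)N$. Its Frobenius norm is at most $\|M\|\|N\|\|c\|$, and its spectral norm is at most $\|M\|\|N\|\|c\|_\infty$. Contracting $k$ with $c$ gives $\operatorname{diag}(Nc)M$, with Frobenius norm at most $\|M\|\|N\|\|c\|$. The index $j$ is treated in the same way.

\emph{Type 2: $M_{ij}T_{ijk}$.} The Cauchy--Schwarz inequality in $i$ and the slice bound give
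\[
\sum_{j,k}\Big(\sum_ic_iM_{ij}T_{ijk}\Big)^2\le\tn T^2\sum_{i,j}c_i^2M_{ij}^2\le\tn T^2\|M\|^2\|c\|^2 .
\]
The contraction of $j$ is symmetric to this one. For a unit vector $c'$, let $Y_{ij}=\sum_kT_{ijk}c'_k$, so that $\|Y\|_F\le\tn T$. Contracting $k$ with $c'$ gives $(M_{ij}Y_{ij})$, with Frobenius norm at most $\|M\|\tn T$. The second bound in \eqref{eq:Q} follows from
\[
\sum_j\Big(\sum_ic_iM_{ij}Y_{ij}\Big)^2\le\|c\|_\infty^2\|M\|^2\|Y\|_F^2 .
\]

\emph{Type 3: arrays in which every slice has absolute sum $\lesssim_B1$.} The remainder term is of this type, by \eqref{eq:first} and the slice bound for $w$. Both parts of \eqref{eq:Q} follow from Schur's test.

This completes the induction. Since $D_{jk}F=\sum_\ell\langle a^\ell,D_{jk}x^\ell\rangle$, we get $\|G\|_F\lesssim_B1$. By \eqref{eq:tele}, also $D_{jk}F=\sum_\ell\sum_i\langle\delta^\ell_i,Q^\ell_{ijk}\rangle$, and \eqref{eq:Q} gives $\|G\|\lesssim_B\tau$.
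\end{proof}

The next lemma resamples every coordinate with the same variable, and only if the size does not decrease. All increments are then bounded by a single variable that is independent of the input. This is what allows unbounded innovations in Lemma~\ref{lem:diff}.

\begin{lemma}\label{lem:ES}
Let $\xi_1,\ldots,\xi_N,\xi^*$ be i.i.d., let $|\cdot|$ be a real measurable function on their state space, and let $f=f(\xi_1,\ldots,\xi_N)$ have all moments. Let $\nabla^*_kf$ be $\one(|\xi_k|\le|\xi^*|)$ times the increment of $f$ when $\xi_k$ is replaced by $\xi^*$. For $p\in\{2,4,8,\ldots\}$,
\[
\|f-\E f\|_p\le C_p\|\nabla^*f\|_p .
\]
Under Assumption~\ref{as:poin}, the same bound holds for Lipschitz functions of $Z$, with the ordinary gradient and a constant depending on $p$ and $C_P$.
\end{lemma}

\begin{proof}
For $p=2$, combine the Efron--Stein inequality with the exchangeability of $\xi_k$ and $\xi^*$. For $p\ge4$ assume $\E f=0$ and apply the case $p=2$ to $|f|^{p/2}$. Since $\big||f+y|^{p/2}-|f|^{p/2}\big|\le C_p(|f|^{p/2-1}|y|+|y|^{p/2})$,
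\[
\|f\|_p^p\le\|f\|_{p/2}^p+C_p\|f\|_p^{p-2}\|\nabla^*f\|_p^2+C_p\|\nabla^*f\|_p^p .
\]
Young's inequality and induction on $p$ give the claim. For the second statement, start from the tensorized Poincar\'e inequality and use the chain rule in the same way.
\end{proof}

\begin{lemma}\label{lem:deloc}
If the network is regular above layer $\ell$, then $\|\tau_\ell\|_p\lesssim\mu_\ell^{1-\eps}$ for all $p<\infty$ and $\eps\in(0,1)$.
\end{lemma}

\begin{proof}
We use downward induction, starting from $\tau_L=\mu_L\lesssim1$. It suffices to treat large powers of two $p$.

In case (S), let $\Gamma$ be the matrix whose rows are obtained by applying $\nabla^*$ to the scalar coordinates of $\delta^\ell$, with $\xi_k=Z_k$ and the Euclidean norm as size. Lemma~\ref{lem:diff}(b) gives $\|\Gamma\|_F\lesssim_B1$ and $\|\Gamma\|\lesssim_B\tau_{\ell+1}$, where $B=1+2\|\xi^*\|$ is independent of $Z$.

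In case (P), let $\Gamma$ be the Jacobian of $\delta^\ell$ with respect to the input. For $r>\ell$ the Jacobians of $u^r$ and $\Lambda^r$ have norm $\lesssim1$, and the product rule is \eqref{eq:prod} without its last term. The same two bounds follow with $B=1$.

The rows of $\Gamma$ satisfy $\sum_i\|\Gamma_i\|^p\le\|\Gamma\|^{p-2}\|\Gamma\|_F^2$. Applying Lemma~\ref{lem:ES} to each coordinate and summing gives
\[
\Big\|\max_i\|\delta^\ell_i-\E\delta^\ell_i\|\Big\|_p\lesssim\|\tau_{\ell+1}\|_p^{1-2/p}.
\]
By the induction hypothesis and $\mu_{\ell+1}\le\mu_\ell\lesssim1$, we get $\|\tau_\ell\|_p\lesssim\mu_\ell^{(1-\eps)(1-2/p)}$. As $\eps$ is arbitrary and $p$ may be increased, this proves the claim.
\end{proof}

\begin{lemma}\label{lem:ui}
If the network is regular above layer $\ell$ in the sense of (P), then $\sum_i\|\delta^\ell_i\|_p^2\lesssim1$ for all $p<\infty$.
\end{lemma}

\begin{proof}
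We use induction on $L-\ell$, for all networks and all powers of two $p$ at once. The case $\ell=L$ is trivial. For $r>\ell$ let $J^r_{ki}=\partial u^r_k/\partial x^\ell_i$. Differentiating \eqref{eq:back} in a unit direction of the input gives
\[
\partial\delta^\ell_i=\sum_{r>\ell}\sum_k(J^r_{ki})^\top(\partial\Lambda^r_k)\,\delta^r_k,\qquad\text{where}\quad\sum_k\|\partial\Lambda_k^r\|^2\lesssim1 .
\]
Hence $\|\nabla\delta^\ell_i\|^2\lesssim\sum_{r,k}\|J^r_{ki}\|^2\|\delta^r_k\|^2$. Lemma~\ref{lem:ES} and the inequalities of Minkowski and Cauchy--Schwarz yield
\[
\sum_i\|\delta^\ell_i-\E\delta^\ell_i\|_p^2\lesssim\sum_{r>\ell}\sum_k\|\delta^r_k\|_{2p}^2\sum_i\|J^r_{ki}\|_{2p}^2 .
\]
Up to a constant, each coordinate of $u^r_k$ is the output of a network of depth $r-1<L$, whose gradient in layer $\ell$ is the corresponding row of $(J^r_{ki})_i$. The induction hypothesis thus bounds the sum over $i$, and then the sum over $k$. Finally, $\sum_i\|\E\delta^\ell_i\|^2\lesssim1$.
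\end{proof}

\begin{lemma}\label{lem:besov}
Let $(S^hq)_t=q_{t-h}$. For every $q\in\ell^2(\Z)$ and $n\ge1$,
\[
\|q\|_\infty\le\log_2(2n)\,\sup_{h\ge1}h^{-1/2}\|q-S^hq\|+n^{-1/2}\|q\| .
\]
\end{lemma}

\begin{proof}
The average $P_h=h^{-1}\sum_{i=0}^{h-1}S^i$ satisfies $\|P_hq\|_\infty\le h^{-1/2}\|q\|$ and $P_hq-P_{2h}q=\frac12P_h(q-S^hq)$. Sum this identity over $h=2^i$ with $0\le i<\lceil\log_2n\rceil$.
\end{proof}

\section{Proof of Theorem~\ref{thm:relu}}\label{app:relu}

\paragraph{Step 1: smoothing.}
This step is also used for Theorem~\ref{thm:fcnrelu}. Let $C_0$ be an exponent of $K$ that is valid in Lemmas~\ref{lem:ui} and~\ref{lem:fcn} for all depths up to $L$. Put $R=2C_0+6$. For $\eta\in(0,1]$, set $\eta_{L+1}=\eta$ and $\eta_\ell=\eta_{\ell+1}^R$ for $\ell=L,\ldots,0$.

Fix a smooth even probability density supported in $[-1,1]$. In layer $\ell$, convolve each ReLU with this density rescaled to $[-\eta_\ell,\eta_\ell]$. The new activation is $1$-Lipschitz, differs from the ReLU by at most $\eta_\ell$, and agrees with it outside that interval. We mark the resulting network by a tilde. For any choice of its biases it has two properties.
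\begin{itemize}
\item[(F1)] All its units are smooth, with $K$ replaced by $CK\eta_1^{-3}$.
\item[(F2)] It is regular above layer $\ell$ in the sense of (P), with $K$ replaced by $CK\eta_{\ell+1}^{-1}$.
\end{itemize}
The error $e^\ell_i=\|\Lambda^\ell_i-\wt\Lambda^\ell_i\|$ satisfies $e_i^\ell\lesssim1$ and
\begin{equation}\label{eq:e}
e^\ell_i\lesssim\one\big(i\text{ is a ReLU unit and }|u^\ell_i|\le\eta_\ell\big)+\eta_\ell^{-1}\|u^\ell_i-\wt u^\ell_i\| .
\end{equation}
For a Lipschitz function $u$ we have $\nabla\max\{u,0\}=\one(u>0)\nabla u$ almost everywhere. Hence $\nabla F=\delta^0$ almost surely. The Poincar\'e inequality, \eqref{eq:back} and the identity $\Lambda\delta-\wt\Lambda\wt\delta=\Lambda(\delta-\wt\delta)+(\Lambda-\wt\Lambda)\wt\delta$ give
\begin{equation}\label{eq:comp}
\Var(F-\wt F)\lesssim\sum_{\ell=0}^L\E\|\delta^\ell-\wt\delta^\ell\|^2\lesssim\sum_{\ell=1}^L\E\sum_i(e^\ell_i)^2\|\wt\delta^\ell_i\|^2 .
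\end{equation}

\paragraph{Step 2: the smoothing error.}
Choose the new biases layer by layer so that $\E\wt u^\ell=\E u^\ell$. We claim that, if both networks are cut after layer $r$ and given any common readout vectors $a^0,\ldots,a^r$ of norm at most $K$, then the right-hand side of \eqref{eq:comp} is $\lesssim\eta_{r+1}^3$.

For $r=0$ it vanishes. Suppose that the claim holds below $r$, and let $1\le\ell\le r$. Up to a constant, each coordinate of $u^\ell_i$ is a readout of layer $\ell-1$. Since the means agree, the claim for $\ell-1$ gives $\E\|u^\ell_i-\wt u^\ell_i\|^2\lesssim\eta_\ell^3$. By \eqref{eq:e} and the anti-concentration assumption, $\E(e_i^\ell)^4\lesssim\E(e_i^\ell)^2\lesssim\eta_\ell$. The Cauchy--Schwarz inequality, (F2) and Lemma~\ref{lem:ui} now give
\[
\E\sum_i(e^\ell_i)^2\|\wt\delta^\ell_i\|^2\lesssim\eta_\ell^{1/2}\sum_i\|\wt\delta^\ell_i\|_4^2\lesssim\eta_{\ell+1}^{R/2-C_0}=\eta_{\ell+1}^3\le\eta_{r+1}^3 .
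\]
This proves the claim. For $r=L$ we obtain $\Var(F-\wt F)\lesssim\eta^3$ and $\sum_\ell\|\E\delta^\ell-\E\wt\delta^\ell\|^2\lesssim\eta^3$.

\paragraph{Step 3: restoring the mean gradients.}
By \eqref{eq:back}, the map $(a^\ell)_\ell\mapsto(\E\wt\delta^\ell)_\ell$ is linear and block triangular. Its diagonal blocks are identities, and the other blocks have norm $\lesssim1$ uniformly in $\eta$. Its inverse therefore has norm $\lesssim1$. We can thus change the readout of the smoothed network by a vector of norm $\lesssim\eta^{3/2}$ so that its mean gradients equal $(\E\delta^\ell)_\ell$ exactly.

Call the new output $\widehat F$. The difference $\widehat F-\wt F$ has Lipschitz constant $\lesssim\eta^{3/2}$, so $\Var(F-\widehat F)\lesssim\eta^3$. By (F1) and Theorem~\ref{thm:main}, $\dN(\widehat F)\lesssim\eta^{-C_1}\mu^{1/4}$ for some $C_1=C_1(L)\ge1$. Now \eqref{eq:dN} gives
\[
\dN(F)\lesssim\eta^{3/2}+\eta^{-C_1}\mu^{1/4}.
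\]
For $0<\mu\le1$ take $\eta=\mu^{1/(8C_1)}$. For $\mu=0$ let $\eta\to0$, and for $\mu>1$ use $\dN(F)\lesssim1$.\qed

\section{Proofs for Sections~\ref{sec:fcn} and~\ref{sec:sharp}}\label{app:fcn}

We first reduce to finitely many innovations. Replace $A_j$ by $(1-|j|/N)_+A_j$. This convolves the transfer function with the Fej\'er kernel, so it preserves $\|A\|\le K$. As $N\to\infty$, the modified $X_t$ converge to $X_t$ in $L^2$. By Lipschitz continuity, so do $F$ and the $U^\ell_t$, and hence $\Var F$ and $\dN(F)$ converge. The hypothesis of Theorem~\ref{thm:fcnrelu}(i) is used below only at finitely many values of $\eta$, which do not depend on $N$. By the portmanteau theorem it holds at these values, with $2M$ in place of $M$, for large $N$.

We may therefore assume that $A$ has finite support. The FCN is then a network in the sense of Definition~\ref{def:net}, of depth $L+1$. We keep the numbering of Definition~\ref{def:fcn}. Thus the innovations form layer $-1$, and layer $0$ has the convolution with $A$ as its weight operator and the identity as its activation.

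\begin{lemma}\label{lem:fcn}
Let $-1\le\ell_0\le L$. If the FCN is regular above layer $\ell_0$, then $\|\tau_{\ell_0}\|_p\lesssim n^\eps\rho$ for all $p<\infty$ and $\eps\in(0,1)$.
\end{lemma}

\begin{proof}
Extend $a$ by zero to $\Z$ and fix $h\ge1$. We compare the network with a shifted one, marked by a bar. It receives the same process $X$ but uses the intervals $\bar\cT_\ell=\cT_\ell+h$ and the weights $S^ha$. By stationarity, a barred quantity at time $t$ has the law of the unbarred one at time $t-h$. The value of $\eps$ may change from line to line.

\emph{Step 1: the forward pass.} We have $\E\|X_t\|^2\lesssim1$ by Parseval's identity, and $\E\|H^\ell\|^2\lesssim n$ by induction. We claim that
\begin{equation}\label{eq:fw}
\E\|U^\ell-\bar U^\ell\|^2\lesssim n^\eps h\qquad\text{for all }h\ge1,\ 1\le \ell\le L.
\end{equation}
This holds for $\ell=1$ because $H^0$ and $\bar H^0$ differ at no more than $2h$ time points. Assume it for $\ell$, and put $q_t=\|U^\ell_t-b^\ell\|_2$. Then $\|q\|^2\lesssim n$ and $\|q-S^hq\|^2\le\E\|U^\ell-\bar U^\ell\|^2$. Lemma~\ref{lem:besov} gives $\|q\|_\infty\lesssim n^\eps$. As $\|\sigma^\ell(b^\ell)\|\le K$, it follows that $\sup_t\E\|\sigma^\ell(U^\ell_t)\|^2\lesssim n^\eps$. Hence
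\[
\E\|H^\ell-\bar H^\ell\|^2\le K^2\,\E\|U^\ell-\bar U^\ell\|^2+2h\sup_t\E\|\sigma^\ell(U^\ell_t)\|^2\lesssim n^\eps h,
\]
which implies \eqref{eq:fw} for $\ell+1$.

\emph{Step 2: the pooling weights.} Write $\Pen=\Pen(a)$. By the Cauchy--Schwarz inequality,
\[
\max_t\|a_t\|^2\le\frac1n+\sum_{t=1}^{n-1}\big|\|a_{t+1}\|^2-\|a_t\|^2\big|\le\frac1n+2\sqrt{\Pen}.
\]
Separating the interior terms from the at most $2h$ boundary terms gives
\begin{equation}\label{eq:aw}
\|a-S^ha\|^2\le\min\{4,h^2\Pen\}+2h\max_t\|a_t\|^2\le6h\rho^2 .
\end{equation}

\emph{Step 3: the backward pass.} Define sequences on all of $\Z$ by $\gamma^L=a$ and $\gamma^{\ell-1}=(W^\ell)^*(\one_{\cT_\ell}\Lambda^\ell\gamma^\ell)$. Here $(W^\ell)^*$ is the adjoint of the convolution and $\Lambda^\ell_t=(\sigma^\ell)'(U^\ell_t)^\top$. Then $\|\gamma^\ell\|\lesssim1$, and $\delta^\ell$ is the restriction of $\gamma^\ell$ to the units of layer $\ell$. We prove by downward induction that, for $\ell\ge\ell_0$ and all $h,p,\eps$,
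\[
\text{(I)}\ \ \E\|\gamma^\ell-\bar\gamma^\ell\|^2\lesssim n^\eps h\rho^2,\qquad
\text{(II)}\ \ \sup_t\E\|\gamma^\ell_t\|^2\lesssim n^\eps\rho^2,\qquad
\text{(III)}\ \ \|\tau_\ell\|_p\lesssim n^\eps\rho .
\]
For $\ell=L$, (I) is \eqref{eq:aw}. In any layer, (I) implies (II) by Lemma~\ref{lem:besov} with $q_t=\|\gamma^\ell_t\|_2$. Next, (II) for all layers from $\ell$ upwards gives $\mu_\ell\lesssim n^\eps\rho$. Since $\rho\ge n^{-1/2}$, Lemma~\ref{lem:deloc} then gives (III).

It remains to derive (I) for layer $\ell-1$ from (I)--(III) for a layer $\ell>\ell_0$. Dropping the index $\ell$,
\[
\one_{\cT}\Lambda\gamma-\one_{\bar\cT}\bar\Lambda\bar\gamma=\one_{\bar\cT}\bar\Lambda(\gamma-\bar\gamma)+(\one_{\cT}-\one_{\bar\cT})\bar\Lambda\gamma+\one_{\cT}(\Lambda-\bar\Lambda)\gamma .
\]
The first two terms have mean square norm $\lesssim n^\eps h\rho^2$, by (I) and (II). The third vanishes for $\ell=0$. For $\ell\ge1$ its norm is $\lesssim\min\{1,\tau_\ell\|U^\ell-\bar U^\ell\|\}$. For any random variable $Y$ and $p\ge1/\eps$, Markov's inequality for the event $\{\tau_\ell>n^\eps\|\tau_\ell\|_p\}$ gives
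\begin{equation}\label{eq:trunc}
\E\min\{1,\tau_\ell^2Y^2\}\le n^{2\eps}\|\tau_\ell\|_p^2\,\E Y^2+n^{-1}.
\end{equation}
By (III), \eqref{eq:fw} and $n^{-1}\le\rho^2$, the third term obeys the same bound as the other two.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fcn}]
Lemma~\ref{lem:fcn} with $\ell_0=-1$ gives $\mu\lesssim n^\eps\rho$. As $\rho\ge n^{-1/2}$, we get $\mu^{1-\eps}\lesssim n^{2\eps}\rho$. Now apply Theorem~\ref{thm:main} and the inequality $\dN(F)^3\le4\Var(F)\dN(F)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fcnrelu}]
(i) Smooth the ReLU units as in Step~1 of Appendix~\ref{app:relu}, with $\eta=n^{-c}$, and keep the biases unchanged. The smoothed network is again an FCN. Each layer has $\lesssim n$ ReLU units, so Lipschitz continuity gives $\|U^\ell-\wt U^\ell\|^2\lesssim n\eta_{\ell-1}^2$. By \eqref{eq:e},
\[
\E\sum_i(e^\ell_i)^2\lesssim Mn\eta_\ell+n\eta_{\ell-1}^2\eta_\ell^{-2}\lesssim Mn\eta_\ell .
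\]
Since $\rho\lesssim n^{-1/2}$, (F2) and Lemma~\ref{lem:fcn} give $\|\wt\tau_\ell\|_p\lesssim\eta_{\ell+1}^{-C_0}n^{\eps-1/2}$. Moreover,
\[
\sum_i(e^\ell_i)^2\|\wt\delta^\ell_i\|^2\lesssim\min\Big\{1,\ \wt\tau_\ell^{\,2}\sum_i(e_i^\ell)^2\Big\}.
\]
Take $\eps=c/4$ and assume $c\le1/2$. Then \eqref{eq:comp} and \eqref{eq:trunc} yield
\[
\Var(F-\wt F)\lesssim Mn^{4\eps}\sum_{\ell=1}^L\eta_{\ell+1}^{R-2C_0}+n^{-1}\lesssim Mn^{-2c}.
\]
By (F1) and Theorem~\ref{thm:fcn}, $\dN(\wt F)\lesssim\eta^{-C_1}n^{-1/8}$ for some $C_1=C_1(L)\ge1$. The choice $c=1/(16C_1)$ and \eqref{eq:dN} prove (i).

(ii) All biases in the given range satisfy Definition~\ref{def:fcn} after enlarging $K$. Fix a ReLU channel $(\ell,k)$ and all biases except its own bias $b$. The measure
\[
\nu=\frac1n\sum_{t\in\cT_\ell}\operatorname{Law}(U^\ell_{t,k}-b)
\]
does not depend on $b$ and has mass at most $K$. By the Hardy--Littlewood maximal inequality, the set of $b$ with $\sup_{\eta>0}\eta^{-1}\nu([-b-\eta,-b+\eta])>M$ has measure $\lesssim1/M$. Apply Fubini's theorem, sum over the at most $KL$ ReLU channels, and use (i) with $M=n^c$.
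\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:att}]
In this proof, constants may depend on $K$ in any way. We express a head \eqref{eq:att} through three FCN layers whose units have dimension at most $m+2$. For a word $\alpha\in\{1,\ldots,m\}^r$, $r\ge0$, put $|\alpha|=r$, $y^\alpha=y_{\alpha_1}\cdots y_{\alpha_r}$ and $c_\alpha=(r!)^{-1/12}$. Then $\sum_\alpha c_\alpha C^{|\alpha|}<\infty$ for every $C$.

In the first layer, unit $\alpha$ receives $c_\alpha H_t$ and returns $c_\alpha^5\,y_t^\alpha\,(1,Vy_t)$. Its activation and the first four derivatives are bounded by $c_\alpha C^{|\alpha|+1}$.

In the second layer, unit $\alpha$ receives
\[
c_\alpha^5\,y_t^\alpha\qquad\text{and}\qquad c_\alpha^6\sum_{s=1}^n\kappa_{s-t}\sum_{|\beta|=|\alpha|}\big(M_{s-t}^{\otimes|\alpha|}\big)_{\alpha\beta}\,y_s^\beta\,(1,Vy_s),
\]
and returns their product. The filter producing the second entry is block diagonal in $|\alpha|$ and has norm at most $\sup_r(r!)^{-1/12}K^{r+1}$. Both entries are bounded uniformly in $\alpha$. The product can therefore be computed by one fixed smooth function with compact support that vanishes at zero.

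The third layer sums these products with weights $c_\alpha$. Because $c_\alpha^{12}=1/|\alpha|!$, the sum equals
\[
\sum_{s=1}^n\kappa_{s-t}\sum_{r\ge0}\frac{(y_t^\top M_{s-t}\,y_s)^r}{r!}\,(1,Vy_s).
\]
Its entries are the denominator and the numerator of \eqref{eq:att}. They are bounded, and the denominator is bounded away from zero. Their ratio is thus computed by another fixed smooth function with compact support.

The heads run in parallel, identity channels carry $H_t$ along, and a fourth, linear layer adds the results. Keeping only words with $|\alpha|\le r_0$, we obtain an FCN with finitely many channels, depth at most $4L$, and bounds independent of $r_0$ and $n$. For fixed $n$, the truncated layers are uniformly Lipschitz and converge uniformly to the attention layers as $r_0\to\infty$. Hence the outputs converge uniformly, and the bounds of Theorem~\ref{thm:fcn} pass to the limit.
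\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
All biases are zero. In (a) and (b), the activation is the identity and $X_t+1$ is standard exponential.

(a) Take the identity filter, so that $F=\sum_ta_tX_t$. Since $\log\E e^{\mathrm iaX_1}=-a^2/2-\mathrm ia^3/3+O(a^4)$, the test function $\sin$ gives
\[
\dN(F)\ge|\E\sin F|=\frac{e^{-1/2}}3\Big|\sum_ta_t^3\Big|+O\Big(\sum_ta_t^4\Big).
\]
For GAP this is of order $n^{-1/2}$. For $a_t\propto(h-t)_+$ we have $\Pen(a)\asymp h^{-2}$, $\sum_ta_t^3\asymp h^{-1/2}\asymp\rho$ and $\sum_ta_t^4\asymp h^{-1}$.

(b) Let $r_1,r_2,\ldots\in\{\pm1\}$ be the Rudin--Shapiro sequence. For $n=2^k$ it satisfies $\sup_\lambda|\sum_{t\le n}r_te^{\mathrm it\lambda}|\le\sqrt{2n}$, and $n^{-1}\sum_{t\le n}r_tr_{t+h}\to0$ for every $h\ge1$; see \cite{Q}. Take $a_t=r_t/\sqrt n$ and $W_j=r_{n-j}/\sqrt n$ for $0\le j<n$. Then $F=\sum_sc_sX_s$ with $\sum_sc_s^2\le2$ and $c_n=\sum_ta_tW_{n-t}=1$. The fourth cumulant of $F$ equals $6\sum_sc_s^4\ge6$, and each moment of $F$ is bounded in $n$. If $\dN(F)$ tended to zero along a subsequence, so would this cumulant.

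(c) For standard Gaussian input and $W_j=n^{-1}\one(|j|<n)$, we have $F=\max\{n^{-1/2}\sum_{t=1}^nX_t,0\}$.

(d) Use the filter from (b) and the activation $\cos$. Let $\phi=\E\cos(X_1/\sqrt n)\ge1-1/(2n)$. By symmetry, $\E[\cos U^1_t\mid X_s]=\phi^{n-t}\cos(X_s/\sqrt n)$ for $1\le t\le s\le n$, and $\phi^{n-t}\ge1/2$. For $t>s$ this conditional expectation is constant. Up to a constant, $\E[F\mid X_s]$ therefore equals $\beta_s\cos(X_s/\sqrt n)$ with $\beta_s\ge s/(2\sqrt n)$. By Bessel's inequality,
\[
\Var F\ge\sum_{s=1}^n\Var\E[F\mid X_s]\ge\frac1{12}\Var\Big(n\big(1-\cos(X_1/\sqrt n)\big)\Big).
\]
The variable in the last variance has mean in $[0,1/2]$ and converges to $X_1^2/2$. Its second moment tends to infinity by Fatou's lemma.
\end{proof}

\end{document}
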